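\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\one}{\mathbf 1}
\newcommand{\dbar}{\bar\partial}

\begin{document}

\title[The choice of the Schur form]{The dependence of the strictly triangular part on the choice of the Schur form and the growth of Green's function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{Primary 15A60; Secondary 65F60, 34D09}
\keywords{Schur decomposition, departure from normality, bounded solutions problem, Green's function}

\begin{abstract}
Known estimates of Green's function of the bounded solutions problem involve the spectral norm of the strictly triangular part $N$ of a Schur form of the coefficient. This norm depends on the form chosen. It is proved that the greatest possible ratio of these norms for two Schur forms of one complex $n\times n$ matrix has the exact order $\sqrt{n\ln\ln n/\ln n}$. For matrices with real spectrum the order is $\ln n$. It is also proved that, for a triangular coefficient without purely imaginary eigenvalues, the greatest possible logarithmic growth rate of Green's function on a fixed vector for $t>0$ has the exact order $n^{1/4}\|N\|$.
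\end{abstract}

\maketitle

\section*{Introduction}

A \emph{Schur form} of a complex $n\times n$ matrix $A$ is an upper triangular matrix $B=D+N$ unitarily similar to $A$; here $D$ is diagonal and $N$ is strictly triangular. Suppose that $A$ has no eigenvalues on the imaginary axis, and let $\mathcal G$ be Green's function of the bounded solutions problem for the equation $x'-Ax=f$. Extending Van Loan's estimate of the matrix exponential~\cite{VL}, Kurbatov and Kurbatova~\cite{KK} obtained an estimate which, for the spectral norm, has the form
\begin{equation}\label{e:KK}
\|\mathcal G(A,t)\|\le h(t)\sum_{k=0}^{n-1}\|N\|^kp_k(|t|).\tag{$*$}
\end{equation}
The function $h$ and the polynomials $p_k(t)=t^k/k!+\dots$ depend only on the gap in the spectrum around the imaginary axis.

The left side of~\eqref{e:KK} is determined by $A$. The right side is not, because the eigenvalues can be placed on the diagonal in any order, and $\|N\|$ changes with the order. How much can it change? We denote by $\varrho_n$ the least number such that
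\[
\|N'\|\le\varrho_n\|N\|
\]
for any two Schur forms $D+N$ and $D'+N'$ of any $n\times n$ matrix.

The norm of $N$ was introduced as a measure of non-normality by Henrici~\cite{Hen}. The Frobenius norm of $N$ is the same for all Schur forms, whence $\varrho_n\le\sqrt{n-1}$. For matrices with real spectrum, the estimate of the triangular projection~\cite{KP,Kah} gives a bound of order $\ln n$. A related problem, the comparison of the two off-diagonal blocks of a normal matrix, is considered in~\cite{BC}. We know of no earlier general estimate better than $\sqrt{n-1}$, and of no earlier example in which the ratio grows as a power of $n$. We prove (Theorem~\ref{t:main}) that
\begin{equation}\label{e:main}
c\sqrt{\frac{n\ln\ln n}{\ln n}}\le\varrho_n\le C\sqrt{\frac{n\ln\ln n}{\ln n}},\qquad n\ge3,\tag{$**$}
\end{equation}
with absolute constants $c,C>0$. For real spectra the order $\ln n$ turns out to be exact (Theorem~\ref{t:real}).

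To compute Green's function, it is natural to move the eigenvalues with negative real parts to the beginning of the diagonal; see~\cite{BD} for reordering algorithms. We show that all such orderings can be bad simultaneously. The logarithmic growth rate of $\|\mathcal G(B,t)f\|$ for $t>0$ is at most $(2+\frac74n^{1/4})\|N\|$, and the order $n^{1/4}$ is attained (Theorem~\ref{t:growth}). Consequently, for some matrices every Schur form sorted in this way satisfies $\|N'\|\ge cn^{1/4}\|N\|$ (Corollary~\ref{c:sorted}).

The upper estimate in~\eqref{e:main} rests on two facts: a large off-diagonal block makes the resolvent large on a set of large area, and a small $N$ restricts this area. The representation of $\bar z$ by a Cauchy integral used here is familiar from the area inequality of Ahlfors and Beurling~\cite{AB}; compare also Putnam's inequality~\cite{Put}. Multiplicities are handled by Rumin's method~\cite{Rum,Fra}. The lower estimate comes from a finite element model of the operator $\dbar$ in a long rectangle.

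\section{Notation and known estimates}

The symbols $\|M\|$, $\|M\|_F$, and $\|M\|_1$ denote the spectral, Frobenius, and trace norms. The singular values are $s_1(M)\ge s_2(M)\ge\dots$, and $\|M\|_{(k)}=s_1(M)+\dots+s_k(M)$, with $\|M\|_{(0)}=0$. The identity matrix is $\one$, and $da$ is the area measure on $\mathbb C$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

Let the spectrum $\sigma(B)$ be disjoint from the imaginary axis, and let $P_-$ and $P_+$ be the spectral projectors for the left and right half-planes. Then~\cite{DK}
\[
\mathcal G(B,t)=e^{Bt}P_-\quad(t>0),\qquad \mathcal G(B,t)=-e^{Bt}P_+\quad(t<0).
\]
The range of $P_-$ is called the \emph{stable subspace}.

\begin{theorem}[\cite{KP}]\label{t:KP}
Let $n\ge2$. Passing from an $n\times n$ matrix to its strictly upper triangular part multiplies the spectral norm by at most $C\ln n$.
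\end{theorem}

The same bound holds for the entrywise multiplication by $\sgn(a_i-b_j)$ with any real $a_i$ and $b_j$. Indeed, after sorting the rows and columns and inserting zero ones, this operation is a difference of two triangular projections of size $2n$.

\begin{theorem}[\cite{Gil}]\label{t:Gil}
Let $B=D+N$ be triangular, and let its eigenvalues lie in the left half-plane. Then
\[
\|e^{Bt}\|\le\sum_{k\ge0}\frac{(\|N\|_Ft)^k}{(k!)^{3/2}},\qquad t\ge0.
\]
\end{theorem}

Since $\sum a_k^{3/2}\le(\sum a_k)^{3/2}$ for $a_k\ge0$, the right side is at most $\exp\bigl(\frac32(\|N\|_Ft)^{2/3}\bigr)$.

\section{The estimate of an off-diagonal block}

In this section, $B=D+N$ is an upper triangular matrix of size $n\ge3$, $D=\diag(d_i)$, and $\|N\|\le1$. We put $R_z=(B-z\one)^{-1}$.

\begin{proposition}\label{p:log}
We have $\displaystyle\int_{\mathbb C}\sum_j\ln^+s_j(R_z)\,da(z)\le21n$.
\end{proposition}

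\begin{proof}
Fix $z\notin\sigma(B)$ and put $\delta_i=d_i-z$. Let $k_0$ be the number of indices with $|\delta_i|<2$. In $B-z\one$, replace each such $\delta_i$ by $2\delta_i/|\delta_i|$, and call the result $T$. Then $\|T^{-1}\|\le1$ and $B-z\one=T-K$, where $\|K\|\le2$ and $K$ has rank $k_0$.

Put $M=\one-T^{-1}K$. Since $R_z=M^{-1}T^{-1}$, we have $s_j(R_z)\le s_j(M^{-1})$. The matrix $M$ acts as the identity on the kernel of $K$, and $\|M\|\le3$. Therefore
\[
\sum_j\ln^+s_j(M^{-1})=\sum_j\ln^+s_j(M)-\ln|\det M|\le k_0\ln3+\sum_i\ln^+\frac2{|\delta_i|}.
\]
The integral of the right side equals $(4\pi\ln3+2\pi)n<21n$.
\end{proof}

Let $g(w)=1/w$ for $|w|\ge2$, and $g(w)=0$ for $|w|<2$. We introduce the diagonal matrices and the weight
\begin{gather*}
G_z=g(D-z\one),\qquad \Pi_z=\one-(D-z\one)G_z,\\
\omega(z)=1/\max\{2,\dist(z,\sigma(B))\}.
\end{gather*}
Thus $\Pi_z$ is the coordinate projector onto the indices with $|d_i-z|<2$.

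\begin{proposition}\label{p:int}
For all sufficiently large $r$ and all $x\in\mathbb C^n$,
\begin{gather}
\int_{|z|<r}G_z\,da=\pi D^*,\qquad
\Bigl\|\int_{|z|<r}G_zNG_z\,da\Bigr\|\le C\ln^2n,\label{e:int1}\\
\int_{\mathbb C}\omega(z)\bigl(\|\Pi_zx\|^2+\|G_zx\|^2\bigr)\,da\le C\ln n\,\|x\|^2.\label{e:int2}
\end{gather}
\end{proposition}

\begin{proof}
For distinct $\lambda$ and $\mu$ in the disc $|z|<r$,
\[
\int_{|z|<r}\frac{da}{\lambda-z}=\pi\bar\lambda,\qquad
\int_{|z|<r}\frac{da}{(\lambda-z)(\mu-z)}=-\pi\,\frac{\bar\lambda-\bar\mu}{\lambda-\mu}.
\]
For $|w|\ne2$, the number $g(w)$ is the mean of $1/(w-\zeta)$ over the circle $|\zeta|=2$. This gives the first formula in~\eqref{e:int1}. It also shows that the second integral in~\eqref{e:int1} is the mean, over $|\zeta|=|\zeta'|=2$, of the matrices
\[
-\pi\bigl[N_{ij}\,\bar w_{ij}/w_{ij}\bigr],\qquad w_{ij}=(d_i-\zeta)-(d_j-\zeta').
\]
Now
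\[
\frac{\bar w}{w}=\Bigl(\frac14\int_0^{2\pi}e^{-i\theta}\sgn\Real(e^{-i\theta}w)\,d\theta\Bigr)^2,
\]
and two applications of Theorem~\ref{t:KP} give the bound $C\ln^2n$.

It suffices to verify~\eqref{e:int2} for a coordinate vector $x$. The expression in parentheses is then at most $4\max\{2,|z-d_i|\}^{-2}$. For $p\ge1$, the set $U_p=\{z:\dist(z,\sigma(B))<2^p\}$ has area at most $\pi n4^p$. Comparing it with a disc of that area centred at $d_i$, we see that the integral of this expression over $U_p$ is at most $C(p+\ln n)$. Finally, $\omega\le\sum_{p\ge1}2^{1-p}1_{U_p}$.
\end{proof}

The proof of the next proposition follows Rumin's argument~\cite{Rum}, in the form used in~\cite{Fra} for Cwikel's theorem.

\begin{proposition}\label{p:Rumin}
Let $k\colon\mathbb C\to\{0,\dots,n\}$ be integrable. Then for any $n\times n$ matrices $Y_1$ and $Y_2$,
\[
\int\|Y_2G_zY_1\|_{(k(z))}\,da\le\Bigl(12\pi\,\|Y_1Y_1^*\|_F\,\|Y_2^*Y_2\|_F\int k\,da\Bigr)^{1/2}.
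\]
\end{proposition}

\begin{proof}
Put $H_z=|G_z|^{1/2}$. Horn's inequality for the singular values of a product and the Cauchy--Schwarz inequality give
\[
\|Y_2G_zY_1\|_{(k)}^2\le\|H_zY_2^*Y_2H_z\|_{(k)}\,\|H_zY_1Y_1^*H_z\|_{(k)}.
\]
So it is enough to prove that, for $S\ge0$,
\begin{equation}\label{e:S}
\int\|H_zSH_z\|_{(k(z))}\,da\le\|S\|_F\Bigl(12\pi\int k\,da\Bigr)^{1/2}.
\end{equation}
Choose, measurably in $z$, an orthogonal projector $Q_z$ of rank $k(z)$ such that the integrand equals $\tr(Q_zH_zSH_z)$. The left side of~\eqref{e:S} is then $\tr(S\Xi)\le\|S\|_F\|\Xi\|_F$, where $\Xi=\int H_zQ_zH_z\,da$.

Let $\varphi_i$ be an orthonormal eigenbasis of $\Xi$ with eigenvalues $\xi_i$. Let $E_{z,\tau}$ be the coordinate projector onto the indices $j$ with $|d_j-z|>\tau$. Since
\[
\int\|H_z(\one-E_{z,\tau})\varphi_i\|^2\,da\le\int_{|w|\le\tau}\frac{da(w)}{|w|}=2\pi\tau,
\]
the triangle inequality gives
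\[
\bigl(\sqrt{\xi_i}-\sqrt{2\pi\tau}\,\bigr)_+^2\le\int\|Q_zH_zE_{z,\tau}\varphi_i\|^2\,da.
\]
We sum over $i$ and integrate over $\tau>0$. On the left we obtain $\|\Xi\|_F^2/(12\pi)$. On the right we obtain at most $\int\tr Q_z\,da=\int k\,da$, because $\int_0^\infty H_z^2E_{z,\tau}\,d\tau\le\one$.
\end{proof}

\begin{proposition}\label{p:corner}
Let $P$ be the orthogonal projector onto an invariant subspace of $B$. If $Y=PY(\one-P)$, then
\[
|\tr(YB^*)|\le C\sqrt{\frac n{\ln n}}\,\|Y\|_F+Cn^{1/4}\ln n\,\|Y\|_1.
\]
\end{proposition}

\begin{proof}
Let $Y=\sum s_je_jf_j^*$ be the singular value decomposition with $s_j>0$. Put $Y_1=\sum s_j^{1/2}e_je_j^*$ and $Y_2=\sum s_j^{1/2}e_jf_j^*$. Then
\begin{gather*}
Y=Y_1Y_2,\qquad \|Y_1\|_F^2=\|Y_2\|_F^2=\|Y\|_1,\\
\|Y_1Y_1^*\|_F=\|Y_2^*Y_2\|_F=\|Y\|_F.
\end{gather*}
Moreover, $Y_2R_zY_1=0$, since the range of $P$ is invariant under $R_z$.

We have $R_z=G_z+R_z(\Pi_z-NG_z)=G_z+(\Pi_z-G_zN)R_z$ and $G_z\Pi_z=0$. Hence
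\[
R_z=G_z-G_zNG_z+(\Pi_z-G_zN)R_z(\Pi_z-NG_z).
\]
With $L_z=Y_2(\Pi_z-G_zN)$ and $M_z=(\Pi_z-NG_z)Y_1$, this yields
\begin{equation}\label{e:id}
Y_2G_zY_1=Y_2G_zNG_zY_1-L_zR_zM_z.
\end{equation}

Let $k(z)$ be the number of singular values of $R_z$ exceeding $n^{1/4}$. By Proposition~\ref{p:log},
\[
\int k\,da\le84n/\ln n.
\]
Split the singular value decomposition as $R_z=R_z'+R_z''$, where $R_z'$ has rank $k(z)$ and $\|R_z''\|\le n^{1/4}$. If $\dist(z,\sigma(B))\ge2$, then $\|R_z\|\le2\omega(z)\le1$ and $k(z)=0$. Thus $\|R_z''\|\le2n^{1/4}\omega(z)$ everywhere, and $\omega(z)=1/2$ wherever $k(z)\ne0$.

The matrix $L_zR_z'M_z$ has rank at most $k(z)$. Expressing it from~\eqref{e:id}, we obtain
\begin{align*}
|\tr(L_zR_z'M_z)|&\le\|L_zR_z'M_z\|_{(k(z))}\\
&\le\|Y_2G_zY_1\|_{(k(z))}+2\omega(z)\|Y_2G_z\|_F\|G_zY_1\|_F+\|L_zR_z''M_z\|_1.
\end{align*}
Also $\|L_zR_z''M_z\|_1\le2n^{1/4}\omega(z)\|L_z\|_F\|M_z\|_F$. By Proposition~\ref{p:Rumin}, estimate~\eqref{e:int2}, and the Cauchy--Schwarz inequality,
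\[
\int|\tr(L_zR_zM_z)|\,da\le C\sqrt{n/\ln n}\,\|Y\|_F+Cn^{1/4}\ln n\,\|Y\|_1.
\]
Now take the trace in~\eqref{e:id} and integrate over a large disc. By~\eqref{e:int1}, the left side gives $\pi\tr(YD^*)$, and the first term on the right contributes at most $C\ln^2n\,\|Y\|_1$ in modulus. It remains to note that $|\tr(YN^*)|\le\|Y\|_1$.
\end{proof}

\section{The construction of triangular matrices}

All our examples are produced by the following proposition. It embeds an operator which is close to a part of a normal operator into a triangular matrix with a small $N$. The price, in dimension, is the logarithm of a condition number.

\begin{proposition}\label{p:layers}
Let $\Lambda$ be a normal operator in a Hilbert space $\mathcal K$ of dimension $d$. Let $A$ be an operator in a subspace $\mathcal M\subseteq\mathcal K$ such that
\[
\|Ax-\Lambda x\|\le\beta\|x\|,\qquad x\in\mathcal M.
\]
Let $S\colon\mathcal M\to\mathbb C^p$ be an isomorphism with $\|S\|\,\|S^{-1}\|\le\kappa$ such that $SAS^{-1}$ is upper triangular and its strictly triangular part has norm at most $\beta$.

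Then there exist an upper triangular matrix $B=D+N$ of size at most $(\log_2\kappa+5)d$ and a linear map $J$ defined on $\mathcal M$ such that
\[
\|N\|\le3\beta,\qquad\sigma(B)=\sigma(A)\cup\sigma(\Lambda),\qquad BJ=JA,\qquad\one\le J^*J\le\tfrac{65}{64}\one.
\]
If $\hat A$ is the operator induced by $A$ in the quotient of $\mathcal M$ by an invariant subspace $\mathcal M_1$, then $B$ has a Schur form $D'+N'$ with
\begin{equation}\label{e:cert}
\|N'\|\ge\frac{\|\hat A\|}{1.01}-\max\{|\lambda|:\lambda\in\sigma(\hat A)\}.
\end{equation}
\end{proposition}

\begin{proof}
We may assume that $\Lambda$ is diagonal and $\|S\|=1$. Let $E$ be equal to $A-\Lambda$ on $\mathcal M$ and to zero on $\mathcal M^\perp$. Put $r=\lceil\log_2\kappa\rceil+3$. For $y=(y_r,\dots,y_1,y_0)\in\mathcal K^r\oplus\mathbb C^p$ we define
\begin{align*}
(By)_j&=\Lambda y_j+2Ey_{j-1}\qquad(2\le j\le r),\\
(By)_1&=\Lambda y_1+2\kappa^{-1}ES^{-1}y_0,\\
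(By)_0&=SAS^{-1}y_0.
\end{align*}
This matrix is upper triangular, has the required size and spectrum, and satisfies $\|N\|\le2\beta+\beta$. The map
\[
J_0x=(2^r\kappa^{-1}x,\dots,2\kappa^{-1}x,\,Sx)
\]
satisfies $BJ_0=J_0A$ and $\|J_0x\|^2=\theta^2\|x\|^2+\|Sx\|^2$, where $\theta\ge2^r/\kappa\ge8$. We take $J=J_0/\theta$.

To prove~\eqref{e:cert}, choose a Schur basis of $B$ whose flag passes through $J\mathcal M_1$ and $J\mathcal M$. The diagonal block corresponding to $J\mathcal M\ominus J\mathcal M_1$ is similar to $\hat A$, and the similarity has condition number less than $1.01$. Subtracting from this block its diagonal, we obtain a block of $N'$.
\end{proof}

Let $\ell\ge3$ be an integer, and let
\[
\Omega=\{z=x_1+ix_2:\ |x_1|<\ell,\ |x_2|<1\}.
\]
Norms of functions are taken in $L^2(\Omega)$. We write $\dbar=\frac12(\partial_1+i\partial_2)$ and $\partial=\frac12(\partial_1-i\partial_2)$. For $v\in H_0^1(\Omega)$ we have $\|v\|\le\|\nabla v\|=2\|\dbar v\|$. Hence there is an orthogonal decomposition
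\begin{equation}\label{e:dec}
L^2(\Omega)=\dbar H_0^1(\Omega)\oplus\mathcal A,
\end{equation}
where $\mathcal A$ consists of the square integrable antiholomorphic functions.

If $f=\dbar v+u$ according to~\eqref{e:dec} and $\partial f\in L^2$, then $\Delta v=4\partial f$. Expansion in a double sine series shows that $v\in H^2$ and
\begin{equation}\label{e:H2}
\|\nabla^2v\|=4\|\partial f\|.
\end{equation}

Let $Z\colon\mathcal A\to\mathcal A$ be the multiplication by $z$ followed by the projection onto $\mathcal A$. For $w\in\Omega$, define $u_w\in\mathcal A$ by the condition that $\int Fu_w\,da=F(w)$ for all holomorphic $F\in L^2(\Omega)$. Then $Zu_w=wu_w$ and $\|Z\|\le\ell+1$. We put
\[
m=\ell\cdot81^\ell,\qquad w_j=\tfrac14e^{2\pi ij/m},\qquad\kappa_0=(16\ell)^m,
\]
and denote by $\mathcal U$ the span of $u_{w_1},\dots,u_{w_m}$.

\begin{proposition}\label{p:Bergman}
The restriction of $Z$ to $\mathcal U$ has norm at least $\ell/2$. For $u=\sum c_ju_{w_j}$ we have
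\begin{equation}\label{e:coef}
\|u\|+\|\nabla u\|\le C\sum|c_j|,\qquad\sum|c_j|\le\kappa_0\|u\|.
\end{equation}
\end{proposition}

\begin{proof}
Let $b$ be a fixed smooth radial function with integral $1$ supported in $|z|<1/4$. By the mean value theorem, $u_{w_j}$ is the projection of $b(\cdot-w_j)$ onto $\mathcal A$. So the first inequality in~\eqref{e:coef} follows from~\eqref{e:H2}.

The polynomial $F_j(z)=\frac1m\sum_{k<m}(z/w_j)^k$ equals $1$ at $w_j$ and $0$ at the other points $w_i$. Therefore $|c_j|\le\|F_j\|\,\|u\|\le2\sqrt\ell\,(8\ell)^{m-1}\|u\|$, which gives the second inequality.

Put $a=\ell-1$. The distance from $u_a$ to $\mathcal U$ is the supremum of $|F(a)|$ over holomorphic $F$ with $\|F\|\le1$ that vanish at all $w_j$. For such $F$, the function $f=F/3$ is bounded by $1$ on every disc of radius $3/4$ centred on the segment $[0,a]$. The maximum principle for $f(z)/(z^m-4^{-m})$ gives
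\[
|f(z)|\le2/(3^m-1)\le2^{-m},\qquad|z|\le1/4.
\]
Suppose that $|f|\le\epsilon\le1$ on a disc of radius $1/4$ centred on $[0,a]$. By the three circles theorem, $|f|\le\epsilon^{1/3}$ on the concentric disc of radius $1/2$, and hence on the original disc shifted by $1/4$. After $4a$ such steps we obtain $|F(a)|\le3\cdot2^{-81\ell}$.

On the other hand, $\|u_a\|\ge1/(2\sqrt\ell)$, because $\int u_a\,da=1$. Thus the projection $u$ of $u_a$ onto $\mathcal U$ satisfies $\|u-u_a\|\le\|u_a\|/10$, and
\[
\|Zu\|\ge\Bigl(\ell-1-\frac{\ell+1}{10}\Bigr)\|u_a\|\ge\frac\ell2\,\|u\|.\qedhere
\]
\end{proof}

\begin{proposition}\label{p:example}
There is an absolute constant $C_1\ge1$ with the following property. For any integers $\ell\ge3$ and $W\ge C_1\kappa_0$, some matrix of size at most $C\ell W^2\ln W$ has Schur forms $D+N$ and $D'+N'$ with
\[
\|N\|\le C/W,\qquad\|N'\|\ge\ell/8.
\]
\end{proposition}

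\begin{proof}
Divide $\Omega$ into squares with side $1/W$, and cut each square into two triangles. Let $\mathcal K\subset L^2(\Omega)$ consist of the functions constant on each triangle, so that $\dim\mathcal K=8\ell W^2$. Let $Q$ be the orthogonal projector onto $\mathcal K$. The multiplication by the function $Qz$ is a normal operator $\Lambda$ in $\mathcal K$.

Let $\mathcal V$ consist of the continuous piecewise linear functions vanishing on $\partial\Omega$, and let $I$ be the linear interpolation at the nodes. On each triangle we have the standard estimates~\cite{Cia}
\begin{equation}\label{e:FE}
\|f-Qf\|\le CW^{-1}\|\nabla f\|,\qquad\|\nabla(f-If)\|\le CW^{-1}\|\nabla^2f\|.
\end{equation}
By~\eqref{e:coef} and~\eqref{e:FE}, for a suitable $C_1$ we have $\frac12\|u\|\le\|Qu\|\le\|u\|$ on $\mathcal U$. We put
\[
\mathcal M_1=\dbar\mathcal V\subset\mathcal K,\qquad\mathcal M=\mathcal M_1\oplus Q\mathcal U.
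\]
The sum is orthogonal, since $\langle\dbar v,Qu\rangle=\langle\dbar v,u\rangle=0$.

For $u\in\mathcal U$ we write $zu=Zu+\dbar v_u$ according to~\eqref{e:dec}. Then $\|\dbar v_u\|\le(\ell+1)\|u\|$. Since $\partial(zu)=u$, formula~\eqref{e:H2} gives $\|\nabla^2v_u\|=4\|u\|$. We define $A\colon\mathcal M\to\mathcal M$ by
\[
Ax=\dbar I(zv+v_u)+QZu\qquad\text{for }x=\dbar v+Qu,\quad v\in\mathcal V,\ u\in\mathcal U.
\]
We have $\Lambda\dbar v=Q\dbar(zv)$ and $\Lambda Qu=Q\bigl((Qz)u\bigr)$. Therefore
\[
\Lambda x-Ax=Q\dbar\bigl[(zv+v_u)-I(zv+v_u)\bigr]+Q\bigl((Qz-z)u\bigr).
\]
On each triangle $|\nabla^2(zv)|\le C|\nabla v|$ and $|Qz-z|\le C/W$. So~\eqref{e:FE} yields
\[
\|\Lambda x-Ax\|\le CW^{-1}(\|\nabla v\|+\|u\|)\le CW^{-1}\|x\|.
\]

Next we construct $S$. Let $\mathbf v$ be the vector of values of $v$ at the interior nodes, and let $\mathbf c$ be the vector of coefficients of $u=\sum c_ju_{w_j}$. We put $Sx=(W^{-4}\mathbf v,\mathbf c)$. The interpolant $I(zv)$ takes the value $\lambda v(\lambda)$ at a node $\lambda$, and $Zu_{w_j}=w_ju_{w_j}$. Hence
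\[
SAS^{-1}=\begin{pmatrix}\diag(\lambda)&X\\0&\diag(w_j)\end{pmatrix},
\]
where $X\mathbf c$ is the vector of nodal values of $W^{-4}v_u$.

For $v\in\mathcal V$ we have $\|\dbar v\|\le C\|\mathbf v\|$ and $\|\mathbf v\|\le CW\|v\|\le CW\|\dbar v\|$. Also $\|\dbar Iv_u\|\le C\ell\|u\|$ by~\eqref{e:FE}. Using~\eqref{e:coef} and the inequalities $\ell,m,\kappa_0\le W$, we obtain
\[
\|X\|\le CW^{-3}\ell\sqrt m\le C/W,\qquad\|S\|\le CW,\qquad\|S^{-1}\|\le CW^4.
\]
Thus Proposition~\ref{p:layers} applies with $\beta=C/W$ and $\kappa=CW^5$.

The subspace $\mathcal M_1$ is invariant under $A$, and the operator induced in the quotient is $Qu\mapsto QZu$. Its spectral radius is $1/4$, and its norm is at least $\ell/4$ by Proposition~\ref{p:Bergman}. By~\eqref{e:cert}, $\|N'\|\ge\ell/4.04-1/4\ge\ell/8$.
\end{proof}

\section{The comparison of Schur forms}

We can now answer the question posed in the Introduction.

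\begin{theorem}\label{t:main}
There are absolute constants $c,C>0$ such that for every $n\ge3$ the following is true.
\begin{enumerate}
\item[(a)] Any two Schur forms $D+N$ and $D'+N'$ of a complex $n\times n$ matrix satisfy
\[
\|N'\|\le C\sqrt{\frac{n\ln\ln n}{\ln n}}\;\|N\|.
\]
\item[(b)] Some complex $n\times n$ matrix has two Schur forms with
\[
\|N'\|\ge c\sqrt{\frac{n\ln\ln n}{\ln n}}\;\|N\|>0.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
A shift by a multiple of $\one$ removes the spectrum from the imaginary axis without changing $N$ and $N'$. As $t\to\infty$, the ratio of the right sides of~\eqref{e:KK} for the two forms then tends to $(\|N'\|/\|N\|)^{n-1}$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Since $1\le\varrho_n\le\sqrt n$, it suffices to consider large $n$.

(a) We may assume that $\|N\|\le1$, so that $\|N'\|_F=\|N\|_F\le\sqrt n$. Put $B'=D'+N'$, and take unit vectors $x$ and $y$ with $\|N'\|=y^*N'x$.

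Let $\nu=\lceil\ln n\rceil$. We group the indices $i$ by the value of $\max\{1,\lceil\nu\sum_{j\le i}|x_j|^2\rceil\}$. This divides $\{1,\dots,n\}$ into at most $\nu$ consecutive intervals. On each of them the sum of $|x_i|^2$, with the first index omitted, is at most $1/\nu$. Denote by $x^a$ and $y^a$ the parts of $x$ and $y$ supported on the $a$th interval.

The first column of each diagonal block $N'_{aa}$ of $N'$ is zero. Hence
\begin{equation}\label{e:diag}
\sum_a|(y^a)^*N'x^a|\le\nu^{-1/2}\sum_a\|N'_{aa}\|_F\|y^a\|\le\sqrt{n/\nu}.
\end{equation}

Put $q_a=\frac12(\|x^a\|^2+\|y^a\|^2)$, so that $\sum q_a=1$. We discard the intervals with $q_a=0$ and renumber the rest. For $a<b$ let
\[
c_{ab}=\frac{(y^a)^*B'x^b}{\sqrt{q_aq_b}},\qquad q_{ab}=q_a+\dots+q_b.
\]
Proposition~\ref{p:corner} is unitarily invariant, and the leading coordinate subspaces are invariant under $B'$. So, for a fixed $s$, we can apply it to $B'$ and
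\[
Y=\sum_{a\le s<b}c_{ab}\,\frac{y^a(x^b)^*}{\sqrt{q_aq_b}}.
\]
If $\Sigma_s=\sum_{a\le s<b}|c_{ab}|^2$, then $\tr(YB'^*)=\Sigma_s$, $\|Y\|_F^2\le4\Sigma_s$, and $\|Y\|_1\le\sqrt\nu\,\|Y\|_F$. It follows that $\Sigma_s\le Cn/\ln n$. Multiplying by $q_s+q_{s+1}$ and summing over $s$, we obtain
\[
\sum_{a<b}|c_{ab}|^2q_{ab}\le Cn/\ln n.
\]
Further, $q_b/q_{ab}\le\ln(q_{ab}/q_{a,b-1})$, where $q_{aa}=q_a$. Therefore
\[
\sum_{a<b}\frac{q_aq_b}{q_{ab}}\le\sum_aq_a\ln\frac1{q_a}\le\ln\nu.
\]
By the Cauchy--Schwarz inequality,
\[
\sum_{a<b}|(y^a)^*N'x^b|=\sum_{a<b}|c_{ab}|\sqrt{q_aq_b}\le C\sqrt{\frac{n\ln\nu}{\ln n}}.
\]
Together with~\eqref{e:diag}, this proves (a).

(b) We apply Proposition~\ref{p:example} with
\[
\ell=\Bigl\lfloor\frac{\ln\ln n}{10}\Bigr\rfloor,\qquad W=\Bigl\lfloor c_0\sqrt{\frac n{\ell\ln n}}\Bigr\rfloor.
\]
Here $m\le\ell(\ln n)^{0.44}$, so $\ln\kappa_0=o(\ln n)$, and $W\ge C_1\kappa_0$ for large $n$. If the absolute constant $c_0$ is small enough, the resulting matrix has size at most $n$. We enlarge it to size $n$ by a diagonal direct summand. Then $N\ne0$, because $N'\ne0$, and
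\[
\|N'\|/\|N\|\ge c\,\ell W\ge c\sqrt{n\ell/\ln n}.\qedhere
\]
\end{proof}

\begin{remark}
The matrix in (b) can be chosen with simple eigenvalues, so the effect is due solely to their order. Take $W$ odd. Then no $w_j$ is a node, and the operator $A$ in Proposition~\ref{p:example} has simple eigenvalues. In the proof of Proposition~\ref{p:layers}, replace $\Lambda$ in the $j$th block row by a generic diagonal $\Lambda_j$ with $\|\Lambda_j-\Lambda\|\le\beta$, and use $A-\Lambda_j$ to define $E$ in that row. The map $J$ remains the same, and $\|N\|\le5\beta$.
\end{remark}

\begin{theorem}\label{t:real}
For $n\times n$ matrices with real spectrum, $n\ge2$, the supremum of $\|N'\|/\|N\|$ over pairs of Schur forms with $N\ne0$ lies between $c\ln n$ and $C\ln n$.
\end{theorem}

\begin{proof}
The matrix $N'$ is the strictly upper triangular part of $B'-B'^*$, and $\|B'-B'^*\|=\|N-N^*\|\le2\|N\|$. So the upper estimate follows from Theorem~\ref{t:KP}.

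For the lower estimate we start from the classical example, cf.~\cite{Kah}. Let $A$ be the strictly upper triangular $d\times d$ matrix with entries $1/(j-i)$, and let $\Lambda=(A+A^*)/2$. Then $\|A\|\ge c\ln d$, while $\|A-\Lambda\|\le\pi/2$ by Hilbert's inequality. For $S=\diag(2^i)$ we have $\|SAS^{-1}\|\le\ln2$. Proposition~\ref{p:layers} with $\kappa=2^{d-1}$ and $\mathcal M_1=\{0\}$ gives a matrix of size at most $d(d+4)$ with real spectrum, $\|N\|\le3\pi/2$, and $\|N'\|\ge c\ln d$. It remains to take $d$ of order $\sqrt n$ and add a zero direct summand.
\end{proof}

\section{The growth of Green's function}

Let $B$ have no eigenvalues on the imaginary axis, and let its stable subspace $\mathcal X_-$ be non-zero. We put
\[
\mu(B)=\max\{\Real\langle Bx,x\rangle:\ x\in\mathcal X_-,\ \|x\|=1\}.
\]
For each $t>0$ the range of $\mathcal G(B,t)$ is $\mathcal X_-$. Hence $\mu(B)$ is the least number $\mu$ such that
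\[
\|\mathcal G(B,t+s)f\|\le e^{\mu s}\|\mathcal G(B,t)f\|,\qquad t,s>0,\ f\in\mathbb C^n.
\]
If the whole spectrum of $B=D+N$ lies in the left half-plane, then clearly $\mu(B)\le\|N\|$. In the presence of eigenvalues in the right half-plane, no estimate of this kind is independent of the dimension.

\begin{theorem}\label{t:growth}
Let $B=D+N$ be a triangular $n\times n$ matrix without eigenvalues on the imaginary axis and with $\mathcal X_-\ne\{0\}$. Then
\[
\mu(B)\le\bigl(2+\tfrac74n^{1/4}\bigr)\|N\|.
\]
For every sufficiently large $n$ there is such a matrix with $\mu(B)\ge cn^{1/4}\|N\|>0$.
\end{theorem}

\begin{proof}
For the upper estimate we use logarithmic convexity in the manner of Agmon and Nirenberg~\cite{AN}. Assume that $\|N\|\le1$. Let $x(t)=e^{Bt}x_0$, where the unit vector $x_0\in\mathcal X_-$ realizes $\mu=\mu(B)$. Put
\[
H=\Real D,\qquad\phi=\frac{\langle Hx,x\rangle}{\|x\|^2},\qquad y=Hx-\phi x.
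\]
Since $H$ commutes with $D$, differentiation gives
\[
\phi'=\frac{2\|y\|^2+2\Real\langle Nx,y\rangle}{\|x\|^2}\ge-\frac12.
\]
Also $\phi(0)\ge\mu-1$ and $(\ln\|x\|)'\ge\phi-1$. Therefore
\[
\ln\|x(t)\|\ge(\mu-2)t-t^2/4.
\]
A Schur form of the restriction of $B$ to $\mathcal X_-$ is a leading block of a Schur form of $B$. So its strictly triangular part has Frobenius norm at most $\sqrt n$, and Theorem~\ref{t:Gil} gives $\ln\|x(t)\|\le\frac32(\sqrt n\,t)^{2/3}$. Taking $t=n^{1/4}$, we obtain the estimate.

For the example we use Berg's technique~\cite{Berg} of gradual passage between weighted shifts. Let $W\ge2$ be an integer and $p=W^2$. In the space with orthonormal basis $e_0,\dots,e_p$ we define
\[
A_0e_k=\frac kW\,e_{k-1}\quad(1\le k\le p),\qquad A_0e_0=\eta e_p.
\]
The number $\eta>0$ is chosen so that the product of all the weights equals $(W/10)^{p+1}$. Since $p!\ge(p/e)^p$, we have $\eta\le(W/10)(e/10)^p\le1$. Thus $\|A_0\|=W$. A diagonal similarity takes $A_0$ to $W/10$ times a cyclic permutation, which is a normal matrix. The condition number $\kappa$ of this similarity satisfies
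\[
\ln\kappa\le\sum_{k=1}^p|\ln(10k/p)|\le4p.
\]

Let $\mathcal K$ have the orthonormal basis $f_{r,j}$, where $0\le r\le W$ and $j$ is a residue modulo $4W$. The operator $\Lambda f_{r,j}=rf_{r,j-1}$ is normal. Let $\chi(s)=\cos(\pi s/2)$ for $|s|\le1$, and $\chi(s)=0$ otherwise. The formula
\[
Te_k=\sum_{r=0}^W\chi(k/W-r)f_{r,k}
\]
defines an isometry, because these are unit vectors with disjoint supports. For $k\ge1$,
\[
(\Lambda T-TA_0)e_k=\sum_r\Bigl[r\chi\Bigl(\frac kW-r\Bigr)-\frac kW\chi\Bigl(\frac{k-1}W-r\Bigr)\Bigr]f_{r,k-1}.
\]
Only the terms with $|r-k/W|<2$ can be non-zero, and each coefficient is at most $1+\pi/2$ in modulus. So these vectors have disjoint supports and norms at most $6$. For $k=0$ the corresponding norm is $\eta\le1$. Hence $\|\Lambda T-TA_0\|\le7$.

We apply Proposition~\ref{p:layers} to the operator $A=TA_0T^*$ in the range $\mathcal M$ of $T$. It gives a triangular matrix $B_0$ of size at most $CW^4$ with $\|N\|\le21$. For $x=T(e_{p-1}+e_p)/\sqrt2$ we have $\langle Ax,x\rangle=W/2$, whence
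\[
\frac{\Real\langle B_0Jx,Jx\rangle}{\|Jx\|^2}\ge\frac{64}{65}\Bigl(\frac W2-\frac W{64}\Bigr)>0.47\,W.
\]
Choose $s\in(W/10,W/5)$ so that $B=B_0-s\one$ has no eigenvalues on the imaginary axis. The spectral radius of $A$ is $W/10$, so $J\mathcal M$ lies in the stable subspace of $B$. Thus $\mu(B)\ge W/4$. Finally, we take $W$ of order $n^{1/4}$ and enlarge $B$ to size $n$ by the direct summand $-\one$.
\end{proof}

\begin{corollary}\label{c:sorted}
For every sufficiently large $n$ there is a triangular $n\times n$ matrix $B=D+N$, with $N\ne0$ and without eigenvalues on the imaginary axis, which has the following property. Every Schur form $D'+N'$ of $B$ in which the eigenvalues with negative real parts come first satisfies $\|N'\|\ge cn^{1/4}\|N\|$.
\end{corollary}

\begin{proof}
The leading block $D'_-+N'_-$ of such a form represents the restriction of $B$ to $\mathcal X_-$, and $\Real D'_-<0$. Hence $\mu(B)\le\|N'_-\|\le\|N'\|$, and we can take the matrix from Theorem~\ref{t:growth}.
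\end{proof}

\end{document}
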